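\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gu}{\mathcal{G}^{\uparrow}}
\newcommand{\Gd}{\mathcal{G}^{\downarrow}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\II}{\mathscr{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bd}{\boldsymbol{\delta}}

\begin{document}
\title{The $K$-Receiver AWGN Broadcast Channel with Receiver Message Side Information Is Within Half a Bit per Receiver of an Index Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the scalar AWGN broadcast channel with $K$ receivers that (i) request private messages and (ii) know arbitrary subsets of the other messages. We show that its capacity region is within half a bit per receiver of an outer bound that is a section of the index coding capacity region of an explicit graph with at most $2K$ vertices. This holds for all $K$, all side information graphs, and all noise variances, and no smaller constant does so for this bound. We then determine how much is revealed by the index coding region of the side information graph itself. It fixes the capacity region to within a factor whose worst case, over all $K$, tends to $e$ as the weakest signal-to-noise ratio grows. The factor $e$ is unavoidable: reversing the arcs of a graph can preserve its index coding region while changing its symmetric capacity by a factor of at least $e-\epsilon$, for any $\epsilon>0$. Four receivers suffice for a factor of $4/3$, so the bounds known to have a constant gap for three receivers have unbounded gaps for four.
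\end{abstract}

\section{Introduction}
We study the additive white Gaussian noise broadcast channel (AWGN BC) with any number of receivers, each of which requests one private message and knows some of the others. When all noise variances are equal, this is the index coding problem. We ask how closely index coding describes the capacity region when they are not.

\subsection{Background}
Receiver message side information arises, for example, in the downlink of multi-way relay channels \cite{MWRC}. The capacity of the AWGN BC is known without side information \cite{Bergmans}, when every receiver requests everything it does not know \cite{Tuncel}, and for two receivers \cite{Wu}.

For three receivers, Yoo et al.\ \cite{Yoo} showed that separate index and channel coding is within a constant gap of an outer bound given by acyclic subgraphs. Asadi et al.\ \cite{AsadiITW,AsadiIT} found the exact capacity for 52 of the 64 side information configurations, and Sima and Chen \cite{Sima} found it for 46 of these. The twelve configurations left open lie in groups 4 and 7 of \cite{AsadiITW}. In both groups, the strongest receiver's message is known to the weakest receiver but not to the middle one.

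For $K$ receivers, even a constant-gap result would determine the index coding capacity region \cite{BarYossef,ICBook}, as one sees by taking equal noise variances and letting the power grow. That region is unknown in general. The natural goal for arbitrary graphs is therefore a characterization in terms of index coding.

\subsection{Existing Results and Contributions}
Several works relate Gaussian networks to noiseless ones. Avestimehr et al.\ \cite{ADT} introduced the deterministic model used in \cite{Yoo}. Koetter et al.\ \cite{KEM} bounded two-receiver BCs by noiseless models. Anand and Kumar \cite{Anand} lifted codes from a deterministic network by pruning the message sets, at a loss depending on the number of nodes. Effros et al.\ \cite{EEL} reduced network coding to index coding. We use ideas from each of these works, as indicated below.

We obtain two results for all $K$ and all side information graphs. First, adding one vertex for each noise level gives an index coding problem that describes the capacity region to within half a bit per receiver (Theorems \ref{th:in1} and \ref{th:out1}). The half bit cannot be reduced uniformly in $K$ (Theorem \ref{th:half}).

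Second, we give inner and outer bounds that use only the index coding region of the original graph (Theorems \ref{th:in2} and \ref{th:out2}). The outer bound extends the enhanced-channel argument of \cite{AsadiITW}. The ratio of the two bounds is at most $3e$ when the weakest signal-to-noise ratio (SNR) is at least one, and at most $e+o(1)$ as this SNR grows. In that limit, no bounds based on this index coding region have a smaller worst-case ratio (Theorem \ref{th:pair} and Corollary \ref{cor:e}). The proof constructs pairs of graphs with the same index coding region and gives a converse, valid for all codes, that separates them. The smallest pair has four receivers and is built from groups 4 and 7.

Both results are approximations relative to index coding. They do not give the exact capacity of the twelve configurations mentioned above.

\section{System Model}\label{sec:model}
Receiver $i\in\mathcal{V}=\{1,\ldots,K\}$ observes $Y_i^{(n)}=X^{(n)}+Z_i^{(n)}$, where the noise is i.i.d.\ zero-mean Gaussian and $\sum_{l=1}^nE(X_l^2)\le nP$ with $P>0$. Let $N_1>\cdots>N_L>0$ be the distinct noise variances. Receiver $i$ has variance $N_{\ell(i)}$, and $\ell(i)$ is its \textit{level}. Note that level 1 is the \textit{weakest}; its SNR is $\sigma=P/N_1$. With $C(q)=\frac12\log_2(1+q)$ and $C_0=0$, we write
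\[
C_t=C(P/N_t),\quad \delta_t=C_t-C_{t-1},\quad \bd=(\delta_1,\ldots,\delta_L).
\]

Receiver $i$ requests $M_i$, a uniform string of $\lfloor nR_i\rfloor$ bits. The messages are independent, and $M_{\mathcal S}=(M_i)_{i\in\mathcal S}$. The side information graph $\G$ has the arc $(i\to j)$ when receiver $i$ knows $M_j$. The capacity region $\CC(\G)$ is the closure of the set of tuples $\R=(R_1,\ldots,R_K)$ achievable with vanishing average error probability. The \textit{symmetric capacity} is the largest $R$ with $(R,\ldots,R)\in\CC(\G)$.

The \textit{index coding region} $\II(\G)$ is defined in the same way for a common noiseless link of one bit per use. Every $\mathbf r\in\II(\G)$ satisfies \cite{BarYossef,ICBook}
\begin{equation}\label{eq:mais}
\sum_{i\in\mathcal S}r_i\le1
\end{equation}
whenever $\mathcal S$ induces an acyclic subgraph.

We also use the \textit{prefix channel}, which is the deterministic model of \cite{ADT} with real-valued layer rates. Its encoder maps the messages to binary strings $B_1,\ldots,B_L$, where $B_t$ has $\lfloor n\delta_t\rfloor$ bits. A receiver at level $t$ observes $B^t=(B_1,\ldots,B_t)$. We denote its capacity region by $\DD(\G)$. A code in which each level $t$ needs only the first $n(C_t+\eta)$ bits of one string can be run in $n(1+\eta/C_1)+O(1)$ uses of this channel. Hence an arbitrarily small \textit{overhead} $\eta$ does not affect $\DD(\G)$.

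Finally, we recall the channel with one receiver per level and no side information \cite{Bergmans}. Eliminating the layer powers from the usual description, its capacity region consists of the tuples $(\rho_1,\ldots,\rho_L)$ with
\begin{equation}\label{eq:berg}
\sum_{t=1}^L(N_t-N_{t+1})\left(4^{\rho_1+\cdots+\rho_t}-1\right)\le P,
\end{equation}
where $N_{L+1}=0$. It is achieved by random superposition codes in which level $t$ decodes layers $1,\ldots,t$. We define $\lambda\in(0,1]$ as the largest number for which $\lambda\bd$ satisfies \eqref{eq:berg}.

\section{Augmented Graph: Proposed Inner and Outer Bounds}
In this section, we first express $\DD(\G)$ through index coding. We then bound $\CC(\G)$ on both sides by $\DD(\G)$ and show that the gap is sharp.

The \textit{augmented graph} $\G^+$ has $L$ additional vertices, whose messages we call keys $1,\ldots,L$. Each original receiver $i$ keeps its side information and also knows keys $1,\ldots,\ell(i)$. Each new receiver requests its own key, and knows $M_1,\ldots,M_K$ but no key. The following lemma adapts the reduction of Effros et al.\ \cite{EEL}.

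\begin{lemma}\label{lem:aug}
$\DD(\G)=\{\R:(\R,\bd)\in C_L\,\II(\G^+)\}$.
\end{lemma}
\begin{IEEEproof}
Given a code for the prefix channel, broadcast the XOR of $B_t$ and key $t$ for each $t$. Receiver $i$ recovers $B^{\ell(i)}$. Each new receiver computes $B^L$ from the messages and recovers its key.

Conversely, let $(\R,\bd)\in C_L\II(\G^+)$ and $\eta>0$. There are index codes with vanishing error, messages of $\lfloor nR_i\rfloor$ bits, keys of $\lfloor n\delta_t\rfloor$ bits, and broadcast words of $\lceil n(C_L+\eta)\rceil$ bits. Call a message tuple $m$ \textit{good} if all receivers succeed for at least half of the key tuples. By Markov's inequality, all but a vanishing fraction of the tuples $m$ are good.

Fix a good $m$. Its successful key tuples produce distinct broadcast words, because the new receivers recover the keys from the word and $m$. These words form a fraction at least $2^{-n\eta-L-2}$ of all words. A random list of $2^{\lceil2n\eta\rceil}$ words misses all of them with probability at most $\exp(-2^{n\eta-L-2})$. Thus some fixed list contains such a word for all but a vanishing fraction of the tuples $m$.

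On the prefix channel, send the position of this word in the list, followed by the corresponding keys $1,\ldots,L$. Every original receiver then has the inputs of its index decoder. The overhead is $2\eta+o(1)$.
\end{IEEEproof}

\subsection{Proposed Inner Bound}
Our scheme carries a prefix-channel code on a superposition code at the full layer rates $\delta_t$. The receivers need not decode the layers. Each obtains a list, and resolves it using check bits placed inside its own message, a form of the pruning in \cite{Anand}. As a result, the losses do not accumulate across levels.

The powers are those of successive refinement of a Gaussian source \cite{Equitz}. Let $P_0=P$ and
\[
P_t=P\,4^{-C_t}=\frac{PN_t}{P+N_t},\qquad t=1,\ldots,L.
\]
For each $t$ and each value $b^t$ of $B^t$, independently generate a codeword $x_t^{(n)}(b^t)$ with i.i.d.\ entries $X_t\sim\mathcal N(0,P_{t-1}-P_t)$. The transmitter sends
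\begin{equation}\label{eq:scheme}
x_1^{(n)}(B^1)+x_2^{(n)}(B^2)+\cdots+x_L^{(n)}(B^L).
\end{equation}

\begin{theorem}\label{th:in1}
Let $\R\in\DD(\G)$ and
\[
g_t=C\!\left(\frac{P}{P+N_t}\right)<\frac12 .
\]
Then $\CC(\G)$ contains the tuple with entries $\max\{R_i-g_{\ell(i)},0\}$. It also contains $\lambda\R$.
\end{theorem}
\begin{IEEEproof}
By closure, we may assume that there are prefix-channel codes of rates $\R$ with vanishing error. Fix $\eta>0$. If $R_i>g_{\ell(i)}+2\eta$, set $M_i=(M_i',\phi_i(M_i'))$. Here $M_i'$ is the actual message, and $\phi_i$ is a uniformly random function with $\lceil n(g_{\ell(i)}+2\eta)\rceil$ output bits. Otherwise, receiver $i$ gets rate zero, and $M_i$ is a uniformly random string drawn as part of the code. Over this ensemble, the $M_i$ are independent and uniform, and each receiver can compute the side information needed by its prefix-channel decoder.

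Encode the $M_i$ into $B^L$ and send \eqref{eq:scheme}. Its entries are i.i.d.\ with variance $P-P_L<P$. Replacing it by zero whenever its energy exceeds $nP$ therefore adds a vanishing error probability, and we ignore this replacement below.

A receiver at level $t$ lists every $b^t$ whose $t$ codewords are jointly typical with its output $Y^{(n)}$. The true value is listed with probability tending to one. At most $2^{n(C_t-C_{s-1})}$ wrong values first differ from it in layer $s\le t$. For each of these, the codewords in layers $s,\ldots,t$ are independent of the transmitted codewords and the noise. With a small enough typicality parameter, such a value is listed with probability at most $2^{-n(I_{s,t}-\eta)}$, where
\begin{align*}
I_{s,t}&=I(X_s,\ldots,X_t;Y\mid X_1,\ldots,X_{s-1})\\
&=\frac12\log_2\frac{P_{s-1}-P_L+N_t}{P_t-P_L+N_t}
\ge\frac12\log_2\frac{P_{s-1}+N_t}{P_t+N_t}.
\end{align*}
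Since $C_t-C_{s-1}=\frac12\log_2(P_{s-1}/P_t)$, we obtain
\begin{align*}
C_t-C_{s-1}-I_{s,t}&\le\frac12\log_2\frac{1+N_t/P_t}{1+N_t/P_{s-1}}\\
&\le\frac12\log_2\frac{2+N_t/P}{1+N_t/P}=g_t.
\end{align*}
The expected number of wrong entries is thus at most $L2^{n(g_t+\eta)}$.

Receiver $i$ applies its prefix-channel decoder to every entry, and keeps the resulting candidates $(m',z)$ for which $z=\phi_i(m')$. The candidates depend on $\phi_i$ only through $\phi_i(M_i')$. Hence a candidate with $m'\ne M_i'$ survives with probability at most $2^{-n(g_t+2\eta)}$, and the error probability is at most $L2^{-n\eta}+o(1)$. Fixing a good code from the ensemble and letting $\eta\to0$ proves the first claim.

For the second claim, send $B^L$ with an ordinary random superposition code at layer rates just below $\lambda\bd$. Its ensemble error probability is the same for every value of $B^L$, so $B^L$ need not be uniform.
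\end{IEEEproof}

\subsection{Proposed Outer Bound}
The outer bound simulates the Gaussian outputs over the prefix channel, following the approach of \cite{KEM}.

\begin{theorem}\label{th:out1}
For every side information graph, $\CC(\G)\subseteq\DD(\G)$.
\end{theorem}
\begin{IEEEproof}
Take a code of length $n$, rates $\R$, and error probability at most $\epsilon$. The error probability of each receiver depends only on its marginal channel. We may therefore give all receivers at level $t$ the same output sequence $\mathbf Y_t$, with $X^{(n)}\to\mathbf Y_L\to\cdots\to\mathbf Y_1$ a Markov chain.

Let $W_t$ be the table of decisions that the receivers at level $t$ would make from $\mathbf Y_t$, for all values of their side information. This is a function of $\mathbf Y_t$ with a finite range. Writing $M=M_{\mathcal V}$,
\[
I(M;W_1,\ldots,W_t)\le I(X^{(n)};\mathbf Y_t)\le nC_t.
\]

Consider $k$ independent message blocks, and construct a tree codebook as follows. For each choice of codewords in the first $t-1$ layers, generate length-$k$ codewords according to $p(w_t|w_1,\ldots,w_{t-1})$, indexed by
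\[
\left\lceil k\big(I(M;W_t\mid W_1,\ldots,W_{t-1})+1\big)\right\rceil
\]
bits. Apply the covering lemma \cite[Sec.~3.7]{NIT} to the layers in turn. With probability tending to one as $k\to\infty$, the encoder finds a path of codewords jointly typical with the message blocks. It sends the indices in order, and the first $t$ of them occupy at most $k(nC_t+2L)$ bits.

Receiver $i$ reads its decisions from the codeword in layer $\ell(i)$. By joint typicality, it is wrong in at most $2\epsilon k$ blocks. This leaves at most $2^{k(1+2\epsilon nR_i)}$ possibilities for its message sequence. A random hash of that sequence, with $\lceil k(2+2\epsilon nR_i)\rceil$ bits, identifies the correct one except with probability at most $2^{-k}$. Place all $K$ hashes at the start of the string. Relative to the block length $kn$, the total overhead is at most $(2L+3K)/n+2\epsilon\sum_iR_i$, which can be made arbitrarily small.
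\end{IEEEproof}

\subsection{Evaluation of the Proposed Inner and Outer Bounds}\label{sec:eval1}
Lemma \ref{lem:aug} and Theorems \ref{th:in1} and \ref{th:out1} give the half-bit characterization. We now show that its constants are sharp, and then estimate $\lambda$.

\begin{theorem}\label{th:half}
For every $0<c<\frac12$, there are a channel, a graph $\G$, and $\R\in\DD(\G)$ such that the tuple with entries $\max\{R_i-c,0\}$ is outside $\CC(\G)$. For every $P$ and $N_1,\ldots,N_L$, the factor $\lambda$ is the largest for which $\lambda\DD(\G)\subseteq\CC(\G)$ holds for all graphs.
\end{theorem}
\begin{IEEEproof}
Take one receiver per level and no side information. Then $\bd\in\DD(\G)$, and the second claim follows from the definition of $\lambda$. For the first, let $P=1$, $N_t=q^{-t}$, and $\rho_t=\delta_t-c$, which is positive for large $q$. As $q\to\infty$, the left side of \eqref{eq:berg} tends to $\sum_{t=1}^L4^{-ct}$. Since $c<\frac12$, this exceeds one for large $L$.
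\end{IEEEproof}

This loss cannot be removed by making better use of $\DD(\G)$. Every acyclic graph has
\[
\DD(\G)=\Big\{\R:\sum_{i:\ell(i)\le t}R_i\le C_t\ \text{for all }t\Big\}.
\]
To achieve these rates, send the messages in order of level. For the converse, fix the messages above level $t$ and apply \eqref{eq:mais} to the index code $B^t$. Now take one receiver per level, and let each know all messages of stronger receivers. This graph is acyclic, and one Gaussian codebook indexed by all messages achieves every rate tuple below $\bd$, because level $t$ has at most $2^{n(R_1+\cdots+R_t)}$ candidates. It therefore attains the point $\bd$ that the graph without arcs misses.

We next bound $\lambda$ using only the weakest SNR $\sigma$:
\begin{align}
1/\lambda&\le3+\max\{0,\ln(1/\sigma)\},\label{eq:lam1}\\
\lambda&\ge1-\frac{\ln\ln\sigma}{\ln\sigma}\qquad\text{if }\sigma\ge e^e.\label{eq:lam2}
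\end{align}
Since $(1+P/N)^\mu$ decreases in $N$, the tuple $\mu\bd$ satisfies \eqref{eq:berg} whenever
\begin{equation}\label{eq:int}
\int_0^{1/\sigma}\big((1+1/x)^\mu-1\big)\,dx\le1.
\end{equation}
For $0<\mu\le\frac12$, convexity in $\mu$ bounds the integrand by $2\mu(\sqrt{1+1/x}-1)$. This is at most $\mu/x$, and its integral over $(0,1)$ is $2\mu(\sqrt2-1+\ln(1+\sqrt2))<3\mu$. This proves \eqref{eq:lam1}. For $0<\mu<1$, the integrand is at most $x^{-\mu}$, so the integral is at most $\sigma^{\mu-1}/(1-\mu)$. Choosing $1-\mu=\ln\ln\sigma/\ln\sigma$ proves \eqref{eq:lam2}.

\section{Original Graph: Proposed Inner and Outer Bounds}
The region $\II(\G)$ is known for many graphs, including all those with at most five vertices \cite{ICBook}. In this section, we first give bounds that use $\II(\G)$ alone. We then show that their ratio is asymptotically optimal at high SNR.

Let $\R^{(t)}$ be $\R$ with the rates above level $t$ set to zero, and define
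\[
\EE(\G)=\{\R:\R^{(t)}\in C_t\,\II(\G)\ \text{for }t=1,\ldots,L\}.
\]

\subsection{Proposed Inner Bound}
The scheme uses rate splitting and a sequence of index codes. For $\mathbf c=(c_1,\ldots,c_L)$ with $0<c_1<\cdots<c_L$, a \textit{schedule} is a sequence $0\le a_1\le\cdots\le a_{L+1}=c_L$. The part $[a_u,a_{u+1}]$ of the transmitted string will serve levels $1,\ldots,u$. Define
\begin{equation}\label{eq:theta}
\theta(\mathbf c)=\max_{\text{schedules}}\ \min_{1\le s\le L}\ \sum_{u=s}^L\frac{\big|[a_u,a_{u+1}]\cap[0,c_s]\big|}{c_u},
\end{equation}
where $|\cdot|$ denotes length. Scaling $\mathbf c$ does not change this value. We write $\theta=\theta(C_1,\ldots,C_L)$.

The optimization in \eqref{eq:theta} is a relative of online bidding, where the ratio $e$ is well known \cite{Bidding}. Coding in phases for receivers with different decoding times was studied in \cite{TimeRate}.

\begin{theorem}\label{th:in2}
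We have $\theta\ge1/e$. For every side information graph, $\theta\EE(\G)\subseteq\DD(\G)$, and hence $\lambda\theta\EE(\G)\subseteq\CC(\G)$.
\end{theorem}
\begin{IEEEproof}
Let $\R\in\EE(\G)$ and fix an optimal schedule. Identify the prefix-channel string with $[0,C_L]$, and cut it at all points $a_u$ and $C_s$. On a piece of length $w$ inside $[a_u,a_{u+1}]$, send fresh submessages using an index code of rates $w\R^{(u)}/C_u$. Set to zero the rates of the receivers that do not observe the piece. A receiver $i$ at level $s$ collects $R_i$ times the sum in \eqref{eq:theta}, so $\theta\R\in\DD(\G)$. Theorem \ref{th:in1} gives the last claim.

To bound $\theta$, take $a_u=C_u/e$ for $u\le L$. Each $x\in[C_s/e,C_s]$ lies in some $[a_u,a_{u+1}]$ with $u\ge s$ and $C_u\le ex$. The sum in \eqref{eq:theta} is therefore at least $\int_{C_s/e}^{C_s}dx/(ex)=1/e$.
\end{IEEEproof}

\subsection{Proposed Outer Bound}
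In \cite{AsadiITW}, channel enhancement \cite{WSS} is used to make two receivers equally strong. Here we do the same for all receivers up to a given level.

\begin{theorem}\label{th:out2}
For every side information graph, $\CC(\G)\subseteq\DD(\G)\subseteq\EE(\G)$.
\end{theorem}
\begin{IEEEproof}
The first inclusion is Theorem \ref{th:out1}. In a prefix-channel code, fix the messages above level $t$ at values for which the error probability is at most its average. Give $B^t$ to all remaining receivers. The result is an index code of rates $\R^{(t)}$ with at most $nC_t$ bits.
\end{IEEEproof}

\subsection{Evaluation of the Proposed Inner and Outer Bounds}
In this subsection, we show that the factor $\theta$ is unavoidable on every channel. We then compare with the existing bounds.

\begin{theorem}\label{th:pair}
Fix $P$, $N_1>\cdots>N_L$, and $\epsilon>0$. There are a finite set of receivers at these levels and two side information graphs $\Gu$ and $\Gd$ on it such that
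\begin{enumerate}
\item each graph is obtained from the other by reversing all arcs;
\item $\II(\Gu)=\II(\Gd)$;
\item the symmetric capacity for $\Gu$ is at most $\theta+\epsilon$ times that for $\Gd$.
\end{enumerate}
\end{theorem}

We first construct the graphs. Fix integers $1\le d_1<\cdots<d_L$, and call $1,\ldots,d_L$ \textit{colors}. A \textit{chain} of level $t$ is a sequence $F=(S_L,\ldots,S_t)$ with
\[
\{1,\ldots,d_L\}=S_L\supset\cdots\supset S_t,\qquad |S_u|=d_u.
\]
For each such chain and each $j\in S_t$, there is a receiver $(F,j)$ with level $t$ and color $j$. Define
\begin{align*}
\mathcal A_F&=\{(F,j):j\in S_t\},\\
\mathcal U_F&=\{((S_L,\ldots,S_u),j):u>t,\ j\in S_u\setminus S_{u-1}\},
\end{align*}
and $\mathcal Q_F=\mathcal A_F\cup\mathcal U_F$. The set $\mathcal Q_F$ contains exactly one receiver of each color. In $\Gu$, receiver $(F,j)$ knows exactly the messages of the receivers outside $\mathcal Q_F$. The graph $\Gd$ is obtained by reversing every arc.

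\begin{lemma}\label{lem:same}
Both $\II(\Gu)$ and $\II(\Gd)$ consist of the tuples $\mathbf r\ge0$ with $\sum_{v\in\mathcal Q_F}r_v\le1$ for every chain $F$.
\end{lemma}
\begin{IEEEproof}
If $(F',j)\in\mathcal Q_F$ has level $u$, then $\mathcal Q_{F'}$ contains all members of $\mathcal Q_F$ of level at least $u$. Thus every arc of $\Gu$ inside $\mathcal Q_F$ goes to a strictly lower level. The set $\mathcal Q_F$ is acyclic in both graphs, and \eqref{eq:mais} gives necessity.

For sufficiency, process the receivers in order of nonincreasing level. Assign to $v=(F,j)$ a finite union of intervals in $[0,1]$ of total length $r_v$, disjoint from the sets already assigned to members of $\mathcal Q_F$. The inequality for $F$ leaves enough room.

Suppose that the set of $v$ meets that of an earlier receiver $w=(F',j')$. Then $w\notin\mathcal Q_F$, and in particular $F'\ne F$. Since the level of $v$ is at most that of $w$, we also have $v\notin\mathcal Q_{F'}$. Hence $v$ and $w$ know each other's messages in both graphs. Regard $[0,1]$ as time, and at each time send the XOR of fresh bits for the receivers assigned to it.
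\end{IEEEproof}

\begin{lemma}\label{lem:down}
If $\gamma d_t\le C_t$ for all $t$, then the symmetric capacity for $\Gd$ is at least $\gamma$.
\end{lemma}
\begin{IEEEproof}
Let all messages have rate $R<\gamma$, and let $\bar M_j$ be the XOR of all messages of color $j$. Send $x^{(n)}(\bar M_1,\ldots,\bar M_{d_L})$ from one random Gaussian codebook.

Consider $w=(F,j)$ at level $t$. In $\Gd$, it lacks the message of $v=(F',j')$ only if $w\in\mathcal Q_{F'}$. In that case $F'$ equals or extends $F$, so $j'\in S_t$. Also, $j'\ne j$ unless $v=w$, because both lie in $\mathcal Q_{F'}$. Thus $w$ knows $\bar M_{j'}$ for every $j'\notin S_t$, and decodes the codeword among at most $2^{nd_tR}$ candidates. This succeeds since $d_tR<C_t$. It knows all other messages of color $j$, so it recovers its own from $\bar M_j$.
\end{IEEEproof}

The next lemma is the main step. It extracts a schedule from an arbitrary code for $\Gu$. Passing entropy inequalities through a recursively built graph is in the spirit of the index coding bounds of \cite{BKL}; here we must track all prefix lengths together.

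\begin{lemma}\label{lem:up}
If $C_t\le\gamma'd_t$ for all $t$, then the symmetric capacity for $\Gu$ is at most $\gamma'\theta(d_1,\ldots,d_L)$.
\end{lemma}
\begin{IEEEproof}
By Theorem \ref{th:out1}, it suffices to consider prefix-channel codes with a common rate $R>0$ and vanishing error.

\textit{Step 1: One chain.} Let $F$ have level $t$. Let $\mathcal T_F$ be the set of receivers whose chains properly extend $F$, and let $\mathcal J_F=\mathcal V\setminus(\mathcal T_F\cup\mathcal A_F\cup\mathcal U_F)$. For $s\le t$, define
\begin{align*}
f_F(s)&=I(M_{\mathcal T_F},M_{\mathcal A_F};B^s\mid M_{\mathcal J_F}),\\
y_F(s)&=I(M_{\mathcal T_F};B^s\mid M_{\mathcal J_F}).
\end{align*}
All $d_t$ receivers in $\mathcal A_F$ observe $B^t$ and know exactly $M_{\mathcal T_F\cup\mathcal J_F}$. Fano's inequality gives
\begin{equation}\label{eq:fano}
f_F(t)-y_F(t)\ge nd_tR-o(n).
\end{equation}
Since $y_F(s)\le f_F(s)$ and $y_F(s)\le y_F(t)$, it follows that
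\begin{equation}\label{eq:y}
y_F(s)\le\min\{f_F(s),\,f_F(t)-nd_tR\}+o(n).
\end{equation}

\textit{Step 2: Passing to the next level.} Let $t\ge2$ and $s\le t-1$. Extend $F$ to a chain $F'$ by a set $S\subset S_t$ of size $d_{t-1}$, and put $\mathcal A_{F,S}=\{(F,j):j\in S\}$. Then $\mathcal U_{F'}=\mathcal U_F\cup(\mathcal A_F\setminus\mathcal A_{F,S})$ and $\mathcal T_{F'}\cup\mathcal A_{F'}\subseteq\mathcal T_F$. Consequently, $\mathcal J_F\subseteq\mathcal J_{F'}$ and
\[
\mathcal J_{F'}\cup\mathcal T_{F'}\cup\mathcal A_{F'}=\mathcal J_F\cup\mathcal T_F\cup\mathcal A_{F,S}.
\]
The chain rule now gives
\begin{align*}
f_{F'}(s)&\le I(M_{\mathcal T_F},M_{\mathcal A_{F,S}};B^s\mid M_{\mathcal J_F})\\
&=y_F(s)+I(M_{\mathcal A_{F,S}};B^s\mid M_{\mathcal T_F\cup\mathcal J_F})\\
&\le y_F(s)+\sum_{j\in S}\Delta_j,
\end{align*}
where, for $j\in S_t$,
\[
\Delta_j=I\big(M_{(F,j)};B^s\mid M_{\mathcal T_F\cup\mathcal J_F},(M_{(F,j')})_{j'\in S_t,\,j'<j}\big).
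\]
The last inequality holds because the messages are independent, so conditioning on further messages cannot decrease any term of the chain rule.

We have $\sum_{j\in S_t}\Delta_j=f_F(s)-y_F(s)$. A uniformly chosen $S$ contains each $j\in S_t$ with probability $p_t=d_{t-1}/d_t$. The average of $f_{F'}(s)$ over $S$ is therefore at most
\begin{equation}\label{eq:avg}
p_tf_F(s)+(1-p_t)y_F(s).
\end{equation}

Average $f_F(s)/(n\gamma')$ over all chains of level $t$. These averages are bounded, so along a subsequence of block lengths they all converge; call the limits $f_t(s)$. Put $\rho=R/\gamma'$. From $H(B^s)\le nC_s$ and \eqref{eq:fano}, we get
\begin{equation}\label{eq:ends}
f_L(s)\le d_s,\qquad f_t(t)\ge\rho d_t.
\end{equation}
All chains of a given level have equally many extensions. Thus \eqref{eq:y}, \eqref{eq:avg}, and the concavity of the minimum give, for $s<t$,
\begin{multline}\label{eq:rec}
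f_{t-1}(s)\le p_tf_t(s)\\+(1-p_t)\min\{f_t(s),\,f_t(t)-\rho d_t\}.
\end{multline}

\textit{Step 3: Extracting a schedule.} For $t=L,\ldots,1$, we construct strictly increasing, continuous, piecewise linear functions $\beta_t$ on $[0,d_L]$ with
\begin{equation}\label{eq:ind}
\beta_t(0)=0,\qquad f_t(s)\le\beta_t(d_s)\quad\text{for }s\le t.
\end{equation}
Start with $\beta_L(x)=x$. Given $\beta_t$, \eqref{eq:ends} and \eqref{eq:ind} show that there is a unique $a_t\in[0,d_t]$ with
\begin{equation}\label{eq:at}
\beta_t(d_t)-\beta_t(a_t)=\rho d_t.
\end{equation}
If $t\ge2$, set
\[
\beta_{t-1}(x)=p_t\beta_t(x)+(1-p_t)\beta_t(\min\{x,a_t\}).
\]
Since $f_t(t)-\rho d_t\le\beta_t(a_t)$, inequality \eqref{eq:rec} gives \eqref{eq:ind} for $t-1$.

The function $\beta_{t-1}$ is obtained from $\beta_t$ by multiplying the slope to the right of $a_t$ by $p_t$. Hence $\beta_{t-1}(d_t)-\beta_{t-1}(a_t)=\rho d_{t-1}$, and
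\[
\beta_{t-1}(a_{t-1})=\beta_{t-1}(d_{t-1})-\rho d_{t-1}\le\beta_{t-1}(a_t).
\]
Therefore $a_1\le\cdots\le a_L$, and adding $a_{L+1}=d_L$ gives a schedule. For $u\ge s$, the slope of $\beta_s$ on $(a_u,a_{u+1})$ is $p_{s+1}\cdots p_u=d_s/d_u$. Equation \eqref{eq:at} at level $s$ now reads
\[
\sum_{u=s}^L\frac{\big|[a_u,a_{u+1}]\cap[0,d_s]\big|}{d_u}=\rho.
\]
This holds for every $s$, so $\rho\le\theta(d_1,\ldots,d_L)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:pair}]
Fix $\eta>0$. For small $\gamma>0$, the integers $d_t=\lfloor C_t/\gamma\rfloor$ are positive and strictly increasing, and $\gamma d_t\le C_t\le(1+\eta)\gamma d_t$. A schedule for $(\gamma d_1,\ldots,\gamma d_L)$ becomes one for $(C_1,\ldots,C_L)$ when its last endpoint is moved to $C_L$. The numerators in \eqref{eq:theta} do not decrease, and the denominators grow by a factor of at most $1+\eta$. Hence $\theta(d_1,\ldots,d_L)\le(1+\eta)\theta$.

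By Lemmas \ref{lem:down} and \ref{lem:up}, the symmetric capacity is at least $\gamma$ for $\Gd$ and at most $(1+\eta)^2\theta\gamma$ for $\Gu$. Lemma \ref{lem:same} and a small enough $\eta$ complete the proof.
\end{IEEEproof}

We can now state how accurately $\II(\G)$ determines $\CC(\G)$. For given $P$ and $N_1,\ldots,N_L$, let $\kappa$ be the smallest number such that $\CC(\G)\subseteq\kappa\,\CC(\G')$ whenever $\II(\G)=\II(\G')$. Here $\G$ and $\G'$ range over graphs on any common finite set of receivers at these levels.

\begin{corollary}\label{cor:e}
For every $P$ and $N_1,\ldots,N_L$,
\[
\max\{1/\theta,1/\lambda\}\le\kappa\le1/(\lambda\theta).
\]
For each $\sigma\ge e^e$, the supremum of $\kappa$ over all channels with weakest SNR $\sigma$ and any number of levels satisfies
\[
e\le\sup\kappa\le\frac{e}{1-\ln\ln\sigma/\ln\sigma}.
\]
\end{corollary}
\begin{IEEEproof}
Equal index coding regions give $\EE(\G)=\EE(\G')$. The upper bounds then follow from Theorems \ref{th:in2} and \ref{th:out2} and from \eqref{eq:lam2}. Theorem \ref{th:pair} gives $\kappa\ge1/\theta$. The two acyclic graphs compared in Section \ref{sec:eval1} both have the unit simplex as their index coding region, and give $\kappa\ge1/\lambda$.

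It remains to show that $\theta$ can approach $1/e$. Choose the noise variances so that $C_t=tC_1$, with $L\ge2$. Then $\theta=\theta(1,\ldots,L)$. Take an optimal schedule, multiply the sum in \eqref{eq:theta} by $\ln\frac{s}{s-1}$, and add over $s=2,\ldots,L$. The total is at least $\theta\ln L$.

A point of $(j-1,j)\cap(a_u,a_{u+1})$ is counted only for $\max\{j,2\}\le s\le u$. With $z=\max\{j-1,1\}$, its total weight is either zero or $u^{-1}\ln(u/z)$, which is at most $1/(ez)$. Integrating over $[0,L]$ gives
\[
\theta\ln L\le\frac1e\Big(1+\sum_{j=2}^L\frac1{j-1}\Big)\le\frac{2+\ln L}{e}.
\]
Letting $L\to\infty$ completes the proof.
\end{IEEEproof}

Finally, we compare with the bounds of \cite{Yoo}. Take $L=2$, $(d_1,d_2)=(1,2)$, and $C_2=2C_1$. There are two strong receivers $w_1,w_2$ and two weak receivers $v_1,v_2$, which know the messages shown below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
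\begin{tabular}{|c|c|c|c|c|}
\hline
&$w_1$&$w_2$&$v_1$&$v_2$\\\hline
$\Gu$&$v_1,v_2$&$v_1,v_2$&$v_2,w_1$&$v_1,w_2$\\\hline
$\Gd$&$v_1$&$v_2$&all others&all others\\\hline
\end{tabular}
\end{center}
The ordered triple $(w_1,w_2,v_1)$ belongs to group 4 of \cite{AsadiITW} in $\Gu$, and to group 7 in $\Gd$. In \eqref{eq:theta}, the choice $a_1=0$, $a_2=\frac12$ is optimal and gives $\theta(1,2)=\frac34$. By Lemmas \ref{lem:down} and \ref{lem:up}, the symmetric capacity is at least $C_1$ for $\Gd$ and at most $\frac34C_1$ for $\Gu$.

The outer bound of \cite{Yoo} requires $\sum_{i\in\mathcal S}R_i\le\max_{i\in\mathcal S}C_{\ell(i)}$ for all acyclic sets $\mathcal S$. Here such a set has at most two receivers, of which at most one is weak. This bound therefore admits the common rate $C_1$ for $\Gu$, and is loose by at least $C_1/4$.

On the other side, consider splitting the messages among superposition layers and running a separate index code for the given graph in each layer. The resulting rates depend on the graph only through its index coding region. The common rate is thus at most $\frac34C_1$ for $\Gd$ as well, which falls short of capacity by at least $C_1/4$. Both gaps grow without bound with the SNR. In contrast, the bounds of Theorems \ref{th:in1} and \ref{th:out1} remain within half a bit per receiver.

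\section{Conclusion}
We related private-message broadcasting over the $K$-receiver AWGN BC with arbitrary message side information to index coding. The index coding region of an augmented graph gives the capacity region to within half a bit per receiver, and this constant is sharp for our bound when $K$ is unrestricted. The index coding region of the original graph gives it to within a factor whose worst case tends to $e$ at high SNR. That factor cannot be removed, because the index coding region need not record whether the weak receivers know the messages of the strong ones or the reverse. At finite SNR, the exact value of $\kappa$ within the range of Corollary \ref{cor:e} remains open.

\end{document}
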